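# A Short Proof of Consistency for the Robust Empirical Likelihood Estimator with a Continuous Reference Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Keziou and Toma introduced a robust empirical likelihood estimator for moment condition models. We derive their consistency theorem, including the uniform convergence of the dual variable, from one elementary bound on the dual criterion. We keep their continuity and identification assumptions and discard their envelope and stochastic Lipschitz assumptions. Two regularity conditions are added: the standardizing parameters stay in a compact set, as the original proof also requires, and the centering under the reference model is continuous. An example shows that the uniform convergence can fail under the published assumptions when the second condition is omitted. Under a further differentiability and rank condition, the same bound gives the influence function, whose sign we correct.

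**Keywords:** moment condition models; empirical likelihood; consistency; influence function

## 1. Introduction

Let $X_1,\dots,X_n$ be an i.i.d. sample from a probability measure (p.m.) $P_0$ on $\mathbb R^m$. A moment condition model specifies a parameter $\theta_0$, in a compact set $\Theta\subset\mathbb R^d$, as the unique solution of
$$\int g(x,\theta)\,dP_0(x)=0,$$
where $g$ takes values in $\mathbb R^\ell$ and $\ell\ge d$. Standard estimators of $\theta_0$ come from the generalized method of moments [1], from empirical likelihood (EL) [2], and from extensions of EL [3,4]. Their influence functions are linear in $g$, so an unbounded $g$ makes them sensitive to outliers [5,6]. Ronchetti and Trojani [6] addressed this by truncating and standardizing $g$. Keziou and Toma [7] combined that construction with EL.

The main theorem of [7], Proposition 4, states that the estimated dual variable converges uniformly in $\theta$ and that the estimator of $\theta_0$ is consistent. Its proof uses general consistency theorems at three nested levels, linked by stochastic equicontinuity arguments. Proposition 1 of [7] obtains the influence function by differentiating the saddle-point equations.

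For ordinary EL, Newey and Smith [3] proved consistency by evaluating the dual criterion at a small multiplier along the sample moment. Broniatowski and Keziou [4] extended this result to other divergences, and Liang and Chen [8] treated noncompact parameter sets. These consistency theorems concern moment functions that do not depend on the sample. Hjort, McKeague and Van Keilegom [9] studied EL ratios with estimated nuisance parameters.

In the present paper, we use the fact that the truncated function is bounded and has second moment matrix *exactly* equal to the identity, at every $\theta$ and for every sample. The dual criterion therefore has a known curvature, and a small gradient at one point locates its maximizer. Both results of [7] follow from this bound (Lemma 1). The bound is a variant of Owen's estimate for the Lagrange multiplier [10] and of the Newton decrement estimates for self-concordant functions [11], which were brought to EL in [12]. Our proof that the minimizer converges follows the idea of [3], and our linearization is the usual one for minimum distance estimators [13]. Beyond elementary analysis, we use only the uniform law of large numbers.

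The published statement needs a repair. Its proof applies, at a random $\theta$, limits established only for fixed $\theta$, and Section 3 shows that its first conclusion can fail. We prove both conclusions after adding Assumption B below. Remark 3 covers the alternative repair, in which the missing uniformity is assumed.

## 2. The Robust Empirical Likelihood Estimator

### 2.1. Definition of the Estimator

We write $Pf=\int f\,dP$, denote the empirical measure by $P_n$, and set $\log u=-\infty$ for $u\le0$. Let $\{P_\theta;\theta\in\Theta\}$ be a reference model with $P_\theta\, g(\cdot,\theta)=0$ and $P_{\theta_0}=P_0$. Fix $c>0$. For a pair $\eta=(A,\tau)$ formed by an $\ell\times\ell$ matrix and an $\ell$-vector, put
$$h(x,\theta,\eta):=H_c\big(A[g(x,\theta)-\tau]\big),\qquad H_c(y):=\frac{c\,y}{\max(c,\|y\|)}.$$
Given a p.m. $P$, let $\eta_\theta(P)$ be a solution of
$$P_\theta\,h(\cdot,\theta,\eta)=0,\qquad P\big[h(\cdot,\theta,\eta)\,h(\cdot,\theta,\eta)^\top\big]=I_\ell. \tag{1}$$
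This system is invariant under $A\mapsto OA$ for orthogonal $O$, so any uniqueness assumption presupposes a normalization. We restrict $A$ to a fixed closed class, such as the lower triangular matrices with nonnegative diagonal.

Define $g^c(x,\theta,P):=h(x,\theta,\eta_\theta(P))$ and
$$L(\theta,t,P):=P\log\big(1-t^\top g^c(\cdot,\theta,P)\big),\qquad K(\theta,P):=\sup_{t\in\mathbb R^\ell}L(\theta,t,P)\ge0.$$
The argument $P$ is omitted when $P=P_0$. The function $K$ is the dual form of the modified Kullback–Leibler divergence.

Let $T^c(P)$ be a minimizer of $K(\cdot,P)$. The robust EL estimator is $\widehat\theta^c:=T^c(P_n)$. Maximizers of $L(\theta,\cdot)$ and $L(\theta,\cdot,P_n)$ are denoted by $t_\theta$ and $\widehat t_\theta$. As in [7], the existence of $\widehat\theta^c$ and the measurability of the statistics are taken as part of the definition.

### 2.2. A Bound for the Dual Criterion

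**Lemma 1.** *Let $P$ be a p.m. and let $h$ satisfy $\|h\|\le c$ and $P[hh^\top]=I_\ell$. Put $L(t):=P\log(1-t^\top h)$ and $K:=\sup L$.*

*(a) Suppose that $1-t^\top h$ is $P$-a.s. bounded below by a positive constant. Let $b\ge1+c\|t\|$ and $\rho:=\|P[h/(1-t^\top h)]\|$. If $2bc\rho<1$, then $L$ has a maximizer, and every maximizer $\widehat t$ satisfies*
$$\|\widehat t-t\|\le2\beta\rho,\qquad 0\le K-L(t)\le\tfrac12\beta\rho^2,\qquad\text{where }\beta:=\frac{b^2}{1-2bc\rho}.$$

*(b) With $\rho_0:=\|Ph\|$, we have*
$$\frac{\rho_0^2}{1+c\rho_0}\le2K\le\frac{\rho_0^2}{1-2c\rho_0}, \tag{2}$$
*where the upper bound requires $2c\rho_0<1$.*

**Proof.** The identity $\log(1-u)=-u-u^2\int_0^1 v(1-vu)^{-1}dv$, valid for $u<1$, gives
$$-u-\frac{u^2}{2(1-|u|)}\le\log(1-u)\le-u-\frac{u^2}{2(1+|u|)}. \tag{3}$$
The first inequality holds for $|u|<1$ and the second for all $u$.

(a) Put $w:=1-t^\top h\in(0,b]$, so that $1-(t+s)^\top h=w\,(1-s^\top h/w)$. Apply the upper bound in (3) with $u=s^\top h/w$. Since $P(s^\top h)^2=\|s\|^2$,
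$$L(t+s)-L(t)\le\rho\|s\|-\frac{\|s\|^2}{2b(b+c\|s\|)}.$$
If the left side is nonnegative, then $\|s\|\le2b\rho(b+c\|s\|)$, which rearranges to $b(b+c\|s\|)\le\beta$. For such $s$,
$$0\le L(t+s)-L(t)\le\rho\|s\|-\frac{\|s\|^2}{2\beta}.$$
Hence $\|s\|\le2\beta\rho$ and the increment is at most $\beta\rho^2/2$. The supremum is attained on this ball because $L$ is upper semicontinuous, by Fatou's lemma.

(b) The upper bound is (a) with $t=0$ and $b=1$. For the lower bound, take $t=-Ph/(1+c\rho_0)$. Then $1-|t^\top h|\ge1/(1+c\rho_0)$, and (3) gives $L(t)\ge\rho_0^2/(2(1+c\rho_0))$. $\square$

### 2.3. Dependence on the Underlying Measure

The three conditions below follow, respectively, from Assumptions 3(a), 1(b) and 3(e) of [7].

**Assumption A.**

(a) For $P_0$-almost every $x$, the function $(\theta,\eta)\mapsto h(x,\theta,\eta)$ is continuous.

(b) For each $\theta$, system (1) with $P=P_0$ has a unique solution $\eta_\theta=(A_\theta,\tau_\theta)$.

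(c) The point $\theta_0$ is the only minimizer of $K(\theta)$.

The next two conditions are the ones we add.

**Assumption B.**

(a) There is a compact set $E$ which contains every $\eta_\theta$ and, with probability tending to one, every $\eta_\theta(P_n)$, $\theta\in\Theta$.

(b) The function $(\theta,\eta)\mapsto P_\theta\,h(\cdot,\theta,\eta)$ is continuous on $\Theta\times E$.

Condition (a) is used implicitly in [7], where the uniform law (76), stated on a compact set, is applied at all the estimated pairs. Condition (b) holds whenever $g$ is jointly continuous and $\theta\mapsto P_\theta$ is weakly continuous.

Call a sequence of p.m.'s $(Q_n)$ *admissible* if $\eta_\theta(Q_n)\in E$ for all $\theta$ and $n$, and if
$$\sup_{\Theta\times E}\big|(Q_n-P_0)\,\phi(h(\cdot,\theta,\eta))\big|\to0 \tag{4}$$
for every continuous function $\phi$ on the ball $\{\|y\|\le c\}$. The constant sequence $P_0$ is admissible.

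**Lemma 2.** *Under Assumptions A and B, let $(Q_n)$ be admissible and let $\theta_n\to\theta$. Then:*

*(a) $\eta_{\theta_n}(Q_n)\to\eta_\theta$; in particular, $\theta\mapsto\eta_\theta$ is continuous;*

*(b) $Q_n\,\phi_n(g^c(\cdot,\theta_n,Q_n))\to P_0\,\phi(g^c(\cdot,\theta))$ whenever continuous functions $\phi_n$ tend to $\phi$ uniformly on the ball;*

*(c) $\sup_x\|g^c(x,\theta_n,Q_n)-g^c(x,\theta_n)\|\to0$;*

*(d) $T^c(Q_n)\to\theta_0$, for any choice of minimizers.*

**Proof.** (a), (b) By dominated convergence, $P_0\,\phi(h(\cdot,\theta,\eta))$ is continuous in $(\theta,\eta)$. By (4) and Assumption B(b), every limit point of $\eta_{\theta_n}(Q_n)$ therefore solves (1) for $\theta$ and $P_0$, and so equals $\eta_\theta$. This proves (a), and (b) follows from (a) and (4).

(c) Write the two functions as $H_c(z+e)$ and $H_c(z)$, where $z=A_{\theta_n}[g(x,\theta_n)-\tau_{\theta_n}]$. The matrix $A_\theta$ is invertible by (1). Hence (a) gives $\|e\|\le\delta_n(1+\|z\|)$, with $\delta_n\to0$ independent of $x$. With $D(z):=\max(c,\|z\|)$,
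$$\|H_c(z+e)-H_c(z)\|=\frac{\|ce+(D(z)-D(z+e))H_c(z+e)\|}{D(z)}\le\frac{2c\|e\|}{D(z)}\le2(1+c)\delta_n.$$

(d) Put $T_n:=T^c(Q_n)$. By (b) and (1), $Q_n\,g^c(\cdot,\theta_0,Q_n)\to P_{\theta_0}\,g^c(\cdot,\theta_0)=0$. The upper bound in (2) then gives
$$K(T_n,Q_n)\le K(\theta_0,Q_n)\to0,$$
and the lower bound gives $Q_n\,g^c(\cdot,T_n,Q_n)\to0$. By (b), every limit point $\theta'$ of $T_n$ satisfies $P_0\,g^c(\cdot,\theta')=0$. Thus $K(\theta')=0$ by (2), and $\theta'=\theta_0$. $\square$

### 2.4. Robustness Property

Fix a point $x$ at which Assumption A(a) holds, and let $\widetilde P_\varepsilon:=(1-\varepsilon)P_0+\varepsilon\delta_x$. The influence function $\mathrm{IF}(x;T^c,P_0)$ is the right derivative of $T^c(\widetilde P_\varepsilon)$ at $\varepsilon=0$. The computation in [7] is carried out without stated hypotheses. The following ones suffice.

**Assumption C.** The point $\theta_0$ is interior to $\Theta$. For small $\varepsilon\ge0$, the functional $T^c(\widetilde P_\varepsilon)$ is defined and all the $\eta_\theta(\widetilde P_\varepsilon)$ lie in $E$. The function $M(\theta,\varepsilon):=P_0\,g^c(\cdot,\theta,\widetilde P_\varepsilon)$ is differentiable at $(\theta_0,0)$, and $G:=\partial_\theta M(\theta_0,0)$ has rank $d$.

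**Theorem 1.** *Under Assumptions A–C, the influence function exists and equals*
$$\mathrm{IF}(x;T^c,P_0)=-(G^\top G)^{-1}G^\top g^c(x,\theta_0). \tag{5}$$
*Its norm is at most $c\,\|(G^\top G)^{-1}G^\top\|$.*

**Proof.** Put $z:=g^c(x,\theta_0)$ and let $v$ be the right side of (5), which is the unique minimizer of $u\mapsto\|Gu+z\|$. The measures $\widetilde P_\varepsilon$ are admissible along any sequence $\varepsilon\downarrow0$. By Lemma 2(d),
$$T^c(\widetilde P_\varepsilon)=:\theta_0+\varepsilon v_\varepsilon\to\theta_0.$$
The first equation of (1) gives $M(\theta_0,\varepsilon)=0$ for all small $\varepsilon$. Together with Lemma 2(a), this yields
$$m_\varepsilon(\theta):=\widetilde P_\varepsilon\,g^c(\cdot,\theta,\widetilde P_\varepsilon)=G(\theta-\theta_0)+\varepsilon z+o(\|\theta-\theta_0\|+\varepsilon).$$
Since $\theta_0+\varepsilon v_\varepsilon$ minimizes $K(\cdot,\widetilde P_\varepsilon)$, the bounds (2) imply
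$$\|m_\varepsilon(\theta_0+\varepsilon v_\varepsilon)\|\le(1+o(1))\,\|m_\varepsilon(\theta_0+\varepsilon v)\|.$$
Dividing by $\varepsilon$, we obtain $\|Gv_\varepsilon+z\|\le\|Gv+z\|+o(1+\|v_\varepsilon\|)$. As $G$ has rank $d$, the vectors $v_\varepsilon$ are bounded, and their only limit point is $v$. $\square$

**Remark 1.** When differentiation under the integral is allowed, $G=\int\partial_\theta g^c(y,\theta_0)\,dP_0(y)$. Then (5) is formula (43) of [7], apart from the minus sign, which is lost in (60) there. With this sign, (5) has the same form as the classical EL formula (61) of [7].

### 2.5. Consistency of the Estimators

The following conditions are Assumptions 2(a) and 3(d) of [7].

**Assumption D.**

(a) For each $\theta$, the maximizer $t_\theta$ exists, is unique, and is interior to $\{t:L(\theta,t)>-\infty\}$.

(b) The function $K(\theta)$ is continuous on $\Theta$.

**Theorem 2.** *Suppose that Assumptions A and B hold.*

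*(1) If Assumption D also holds, then, with probability tending to one, $\widehat t_\theta$ exists for all $\theta$. Moreover, in probability,*
$$\sup_{\theta\in\Theta}\|\widehat t_\theta-t_\theta\|\to0\qquad\text{and}\qquad\sup_{\theta\in\Theta}|K(\theta,P_n)-K(\theta)|\to0.$$

*(2) The estimator $\widehat\theta^c$ converges to $\theta_0$ in probability.*

**Proof.** We use the uniform law of large numbers ([14], Example 19.8): if $f(x,u)$ is bounded, measurable in $x$ and, for almost every $x$, continuous in $u$ on a compact set, then $\sup_u|(P_n-P_0)f(\cdot,u)|\to0$ almost surely. Applied to a countable dense set of functions $\phi$, it shows that $(P_n)$ satisfies (4) almost surely.

By Assumption B(a), it suffices to prove almost sure convergence along those $n$ for which all the $\eta_\theta(P_n)$ lie in $E$. We may therefore treat $(P_n)$ as admissible, and part (2) is Lemma 2(d).

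For part (1), we first check that $t_\theta$ is continuous. Let $\theta_k\to\theta$. If $t_{\theta_k}\to t$ along a subsequence, Fatou's lemma gives $L(\theta,t)\ge\lim K(\theta_k)=K(\theta)$, so $t=t_\theta$. If instead $\|t_{\theta_k}\|\to\infty$ with limiting direction $u$, the a.s. inequalities $t_{\theta_k}^\top g^c(\cdot,\theta_k)<1$ give $u^\top g^c(\cdot,\theta)\le0$ a.s. Then $t_\theta+u$ is a second maximizer, which is impossible.

By this continuity and a countable dense subset of $\Theta$, we have almost surely
$$t_\theta^\top g^c(X_i,\theta)\le1\qquad\text{for all }i\text{ and all }\theta. \tag{6}$$

Since $\Theta$ is compact, it is enough to prove (1) along an arbitrary convergent sequence $\theta_n\to\theta$. Fix $\lambda\in(0,1)$ and put $\delta:=(1-\lambda)/2$ and $h_n:=g^c(\cdot,\theta_n,P_n)$. By (6) and Lemma 2(c), for large $n$ we have $1-\lambda t_{\theta_n}^\top h_n\ge\delta$ at every sample point. Lemma 2(b), with $\phi_n(y)=y/\max(\delta,1-\lambda t_{\theta_n}^\top y)$, gives
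$$\Big\|P_n\frac{h_n}{1-\lambda t_{\theta_n}^\top h_n}\Big\|\longrightarrow\rho(\lambda):=\Big\|P_0\frac{g^c(\cdot,\theta)}{1-\lambda t_\theta^\top g^c(\cdot,\theta)}\Big\|.$$
In the same way, $L(\theta_n,\lambda t_{\theta_n},P_n)\to L(\theta,\lambda t_\theta)$.

By Assumption D(a), $L(\theta,(1+\gamma)t_\theta)$ is finite for some $\gamma>0$, so $1-t_\theta^\top g^c(\cdot,\theta)\ge\gamma/(1+\gamma)$ a.s. Hence $L(\theta,\cdot)$ is smooth near its maximizer $t_\theta$, and
$$\rho(\lambda)=\|\nabla_tL(\theta,\lambda t_\theta)\|\to0\qquad\text{as }\lambda\uparrow1.$$
Put $b:=1+c\max_{\theta'}\|t_{\theta'}\|$ and take $\lambda$ so close to $1$ that $4bc\rho(\lambda)<1$. For large $n$, Lemma 1(a) applies to $P_n$ and $h_n$ at the point $\lambda t_{\theta_n}$, with $\beta\le2b^2$. Thus $\widehat t_{\theta_n}$ exists, and
$$\limsup_n\|\widehat t_{\theta_n}-\lambda t_\theta\|\le4b^2\rho(\lambda),\qquad\limsup_n|K(\theta_n,P_n)-L(\theta,\lambda t_\theta)|\le b^2\rho(\lambda)^2.$$
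Let $\lambda\uparrow1$, and recall that $t_{\theta_n}\to t_\theta$ and $K(\theta_n)\to K(\theta)$. $\square$

**Remark 2.** Theorem 2 contains both conclusions of Proposition 4 of [7]. It does not use the envelope conditions 1(a), 2(b) and 3(b) of that paper, nor its Lipschitz conditions 2(c) and 3(c).

## 3. The Role of the Continuity Condition

Nothing in this section is needed for the proofs above. We show that Assumptions 1–3 of [7], even together with Assumption B(a), do not imply the uniform convergence of $\widehat t_\theta$. The example uses the freedom, left open in [7], to choose among several solutions of (1) and among several maximizers.

**Example 1.** Take $d=\ell=1$, $g(x,\theta)=x-\theta$, $c=14$ and $A\ge0$. Let
$$\Theta=\Theta_1\cup\Theta_2,\qquad\Theta_1=[0,\tfrac1{25}],\qquad\Theta_2=[\tfrac14,\tfrac13],\qquad\theta_0=\tfrac1{49}.$$
Each $P_\theta$ is a two-point law with mean $\theta$. For $\theta\in\Theta_1$, it is supported by $\{-1,1\}$. For $\theta\in\Theta_2$, it has mass $c/(c+\kappa)$ at $-\kappa$, where $\kappa=7$ if $\theta<1/3$ and $\kappa=1$ if $\theta=1/3$.

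*The population solution.* Write $h=H_c((x-\mu)/\sigma)$, with $\sigma=1/A$ and $\mu=\theta+\tau$. The equation $P_0h^2=1$ excludes truncation at $\pm1$, so it reads
$$\sigma^2=1-2\theta_0\mu+\mu^2. \tag{7}$$
The centering equation then gives $\mu=\theta$ on $\Theta_1$. On $\Theta_2$ it allows only the upper atom to be truncated, and it gives $\mu=\min\{\kappa(\sigma-1),\theta\}$.

The line $\mu=\kappa(\sigma-1)$ meets (7) at $\mu=0$ and, when $\kappa=7$, also at $\mu=1/3>\theta$. The branch $\mu=\theta$ does not meet (7), because $1-2\theta_0\theta+\theta^2<(1+\theta/\kappa)^2$. Thus $(\mu,\sigma)=(0,1)$ is the only solution on $\Theta_2$. There $L(\theta,t)=L_0(t):=P_0\log(1-tX)$ and $t_\theta=-1/49$.

*The sample solution.* In (7), $\theta_0$ is replaced by the sample mean $\bar X$. We take the solution with $\mu=\theta$ on $\Theta_1$ and the solution $(0,1)$ on $\Theta_2$, with one exception. Fix a small $\gamma>0$ and put $\widehat\mu:=(49\bar X+7)/24$. If $\theta_0-\gamma<\bar X<\theta_0$ and $\widehat\mu\le\theta<1/3$, we take the second solution $(\widehat\mu,1+\widehat\mu/7)$.

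For this solution $P_nh<0$, so $\widehat t_\theta>0$. Consequently $\sup_\theta|\widehat t_\theta-t_\theta|\ge1/49$ on an event whose probability tends to $1/2$.

*The assumptions of [7].* For their Assumption 1(b), consider a sequence of approximate solutions of (1). The values $h(\pm1)$ are eventually untruncated, so $A$ and $A\tau$ stay bounded. If $A\to0$, then along a subsequence $h$ tends to a constant that must have both modulus $0$ and modulus $1$. Hence the sequence converges to the unique solution.

As neighborhoods of $t_\theta$, take $N=[-1/10,1/2]$ on $\Theta_1$ and $N=[-1/10,1-\delta]$ on $\Theta_2$, with $\delta>0$ small. For $t\in N$, the values $1-th(\pm1)$ are bounded away from zero near the population and sample solutions. The function $K$ is continuous and vanishes only at $\theta_0$. This gives every remaining assumption except 3(c).

Put $\widehat L(\theta,t):=P_0\log(1-t\,g^c(\cdot,\theta,P_n))$, and let $t_n^*(\theta)$ maximize $|\widehat L(\theta,\cdot)-L(\theta,\cdot)|$ over $N$. Assumption 3(c) requires $F_n(\theta):=\widehat L(\theta,t_n^*(\theta))$ to have a Lipschitz constant that is $O_P(1)$. Since $F_n$ is uniformly bounded, we may check the two intervals separately.

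On $\Theta_1$, put $f_\theta(s):=P_0\log(1-s(X-\theta))$, so that
$$f_\theta'(s)=-\frac{\theta_0-\theta+s(1-\theta^2)}{(1+s\theta)^2-s^2}.$$
The difference $\widehat L-L$ is the integral of $tf_\theta'(ta)$ with respect to $a$, between two points of $[25/26,25/24]$. For such $a$, the quantity $-tf_\theta'(ta)$ has modulus below $0.02$ when $|t|\le1/10$. It is positive and increasing on $[1/10,1/2]$, and it exceeds $0.2$ at $t=1/2$. So we may take $t_n^*=1/2$, and $F_n$ has a uniformly bounded derivative.

On $\Theta_2$, wherever the second solution is used, $\widehat L$ does not depend on $\theta$. For small $\gamma$, it is uniformly close on $[-1/10,1]$ to
$$\tfrac{25}{49}\log\big(1-\tfrac{7t}{11}\big)+\tfrac{24}{49}\log\big(1+\tfrac{14t}{11}\big),$$
which is bounded and is negative at $t=1$. On the other hand, $L_0(t)\to-\infty$ as $t\uparrow1$. For small $\delta$, the point $t_n^*$ is therefore close to $1$, and
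$$L_0(1-\delta)<F_n<0=L_0(0).$$
At all other points of $\Theta_2$ we have $\widehat L=L_0$, so every $t\in N$ is a maximizer. By the intermediate value theorem, we can choose it so that $F_n$ is constant on $\Theta_2$. Thus Assumption 3(c) holds.

**Remark 3.** One may instead drop Assumption B(b) and assume the uniformity on which the proof in [7] relies. Suppose that, for some $r>0$:

- with probability tending to one, a fixed compact set $C$ contains $(\theta,t,\eta_\theta(P_n))$ for all $\theta$ and all $\|t-t_\theta\|\le r$;
- for almost every $x$, we have $1-t^\top h(x,\theta,\eta)>0$ on $C$;
- $\widehat L-L\to0$ in probability, uniformly over these $(\theta,t)$, which is (84) of [7].

Under Assumptions A and D, Lemma 1 again gives Theorem 2. Pass to a subsequence on which these properties hold almost surely, and let $(\theta_n,t_{\theta_n},\eta_{\theta_n}(P_n))\to(\theta,t,\eta)$. For $\|s\|\le r/2$, the arguments of the logarithms are bounded away from zero, so
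$$P_0\log\big(1-(t+s)^\top h(\cdot,\theta,\eta)\big)=\lim_nL(\theta_n,t_{\theta_n}+s)\le K(\theta),$$
with equality at $s=0$. The gradient at $s=0$ therefore vanishes. By (4), Lemma 1(a) applies to $P_n$ at $t_{\theta_n}$ with $\rho\to0$, and part (1) follows. Part (2) then follows from the uniform convergence of $K(\cdot,P_n)$ and Assumptions A(c) and D(b).

## 4. Conclusions

The standardization in the robust EL estimator gives an explicit bound on its dual criterion. With bounded standardizing parameters and a continuous centering, this bound yields both consistency statements of [7], without the envelope and Lipschitz assumptions. Under a differentiability and rank condition, it also yields the influence function.

The published assumptions alone do not give the uniform convergence of the dual variable. Our example concerns only that conclusion. We leave open whether those assumptions alone imply the consistency of $\widehat\theta^c$.

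## References

1. Hansen, L.P. Large sample properties of generalized method of moments estimators. *Econometrica* **1982**, *50*, 1029–1054.
2. Qin, J.; Lawless, J. Empirical likelihood and general estimating equations. *Ann. Stat.* **1994**, *22*, 300–325.
3. Newey, W.K.; Smith, R.J. Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica* **2004**, *72*, 219–255.
4. Broniatowski, M.; Keziou, A. Divergences and duality for estimation and test under moment condition models. *J. Stat. Plan. Inference* **2012**, *142*, 2554–2573.
5. Toma, A. Robustness of dual divergence estimators for models satisfying linear constraints. *C. R. Math.* **2013**, *351*, 311–316.
6. Ronchetti, E.; Trojani, F. Robust inference with GMM estimators. *J. Econom.* **2001**, *101*, 37–69.
7. Keziou, A.; Toma, A. A robust version of the empirical likelihood estimator. *Mathematics* **2021**, *9*, 829.
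8. Liang, H.; Chen, J. Global consistency of empirical likelihood. *arXiv* **2023**, arXiv:2303.16410.
9. Hjort, N.L.; McKeague, I.W.; Van Keilegom, I. Extending the scope of empirical likelihood. *Ann. Stat.* **2009**, *37*, 1079–1111.
10. Owen, A.B. Empirical likelihood ratio confidence regions. *Ann. Stat.* **1990**, *18*, 90–120.
11. Nesterov, Y.; Nemirovskii, A. *Interior-Point Polynomial Algorithms in Convex Programming*; SIAM: Philadelphia, PA, USA, 1994.
12. Owen, A.B. Self-concordance for empirical likelihood. *Can. J. Stat.* **2013**, *41*, 387–397.
13. Pakes, A.; Pollard, D. Simulation and the asymptotics of optimization estimators. *Econometrica* **1989**, *57*, 1027–1057.
14. van der Vaart, A.W. *Asymptotic Statistics*; Cambridge University Press: Cambridge, UK, 1998.
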